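# How Wide Is Too Wide? Exact Identifiability Thresholds for Every Polynomial Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which polynomial activations make deep Multi-Layer Perceptrons (MLPs) identifiable. To every polynomial $\sigma$ we attach an explicit critical width $m(\sigma)$, which depends only on which coefficients of $\sigma$ are non-zero. At any depth, all MLPs with at least two inputs and hidden widths between $2$ and $m$ have finite generic fibers if, and only if, $m\le m(\sigma)$. For generic activations, this gives the exact degree threshold in a theorem of Shahverdi, Marchetti and Kohn: it is $\sqrt{6m}+O(1)$, regardless of depth. We then compute the generic fiber. With at least two outputs, it consists of the evident symmetries up to the same critical width, provided that $\sigma$ has two distinct roots. With one output and a generic activation, one additional degree suffices. The previous bound for uniqueness with generic activations was quadratic in the width.

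## 1 Introduction

The functions computed by a neural network of fixed architecture form its *neuromanifold*. The *identifiability* problem asks which weights compute a given function, that is, what the fibers of the parametrization are. When the generic fiber is finite, no parameter is redundant, and the dimension of the neuromanifold equals the number of weights.

Shahverdi, Marchetti and Kohn (2025, Theorem 4.1) proved such finiteness for MLPs whose input and hidden widths are at least $2$, when the activation is a generic polynomial of large degree $r$. For depth $L$ and maximal hidden width $m$, their bound is $r>(12m)^{2(L-1)^{L-1}}$. Building on Kohn et al. (2026), Chang and Hendi (2026) obtained uniqueness up to permutations for generic $\sigma$ with $\sigma(0)=0$, as soon as $r\ge 10D^2-9D+4$, where $D$ is the largest input or hidden width.

These results leave open how large the degree really has to be. They also do not say whether a given activation, such as a Taylor polynomial of Tanh, is generic enough. We settle both questions for finite identifiability, and we describe the fibers.

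**Finite identifiability:** For every polynomial $\sigma$, we compute the exact width up to which all architectures have finite generic fibers (Theorem 4.1). For generic $\sigma$, the optimal degree is about $\sqrt{6m}$ (Corollary 4.2). We also treat networks whose layers all have width at least $n$, for which much smaller degrees suffice (Section 4.2).

**Uniqueness:** With several outputs, the generic fiber consists of neuron permutations and sign changes in the whole range of Theorem 4.1, if $\sigma$ has two distinct roots. With one output, this holds for generic $\sigma$ after raising the degree by one (Theorem 4.5).

For example, at width $1000$, finiteness holds from degree $76$ on and fails in degree $75$. Uniqueness holds from degree $77$ on, where the previous bound was about $10^7$.

## 2 Related Work

**Monomial activations.** The dimension problem for $\sigma(t)=t^r$ was posed by Kileel et al. (2019) and solved in large degree by Finkel et al. (2024). Usevich et al. (2025) proved a localization theorem, which reduces deep monomial networks to their two-layer blocks and gives the bound $r\ge 2m-1$. They also treat biases by homogenization. Our Theorem 4.3 is a counterpart for arbitrary polynomials, and it adapts their idea of specializing the lower layers to a coordinate-wise map. Massarenti and Mella (2025) deduce uniqueness for monomial networks by using a second output to single out the span of the last hidden layer. We borrow this idea in Appendix C.1. Our thresholds cannot be reached by passing to the leading monomial of $\sigma$: with two inputs and one output, a shallow monomial network is not finitely identifiable up to scalings below degree $2m-1$.

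**General polynomial activations.** Shahverdi et al. (2025) use a very sparse activation to extract several monomial networks from one function. Kohn et al. (2026) reduce identifiability to the linear independence of the compositions $\sigma(p_1),\dots,\sigma(p_k)$, and give explicit activations of degree quadratic in $k$ with this property. Chang and Hendi (2026) prove the required independence for generic $\sigma$. This approach also describes non-generic weights, which ours does not. It requires any $2m$ distinct neurons to be independent, which already fails for $\sigma(x),\sigma(2x),\dots,\sigma(2mx)$ when $r<2m-1$. Shallow networks with a separate trainable polynomial at each neuron were studied by Comon et al. (2017).

**Secant varieties.** Shallow neuromanifolds are dense in cones over secant varieties. We use the theorem of Alexander and Hirschowitz (1995), Terracini's classification of defective surfaces (Chiantini and Ciliberto, 2002), and the stationarity argument of Ådlandsvik (1987) and Blomenhofer and Casarotti (2023). Our treatment of a single output is inspired by the theory of weak defectivity and its Hessian criteria (Chiantini and Ciliberto, 2002; Chiantini et al., 2017).

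## 3 Background

### 3.1 Zariski Topology

A property holds at a *generic* point if it holds outside a proper algebraic subset. It holds at a *very general* point of a complex vector space if it holds outside a countable union of such subsets. Very general points exist. If a linear map depends polynomially on parameters and is injective for one value, then it is injective for generic values.

We work over $\mathbb C$. Real points are Zariski dense, so for real $\sigma$ the generic rank of the Jacobian is the same over $\mathbb R$ and $\mathbb C$. Over either field, this rank is the dimension of the image, and the generic fiber is finite exactly when the differential is generically injective.

### 3.2 Neuromanifolds and Symmetries of MLPs

Let $\sigma(t)=\sum_k a_kt^k$ have degree $r\ge2$. Its *support* is $S=\{k: a_k\neq0\}$, and the support is *full* if $S=\{0,\dots,r\}$.

**Definition 1.** The MLP with architecture $\mathbf d=(d_0,\dots,d_L)$ and weights $\mathbf W=(W_1,\dots,W_L)$, where $W_i$ has size $d_i\times d_{i-1}$, is
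$$f_{\mathbf W}=W_L\circ\sigma\circ\cdots\circ\sigma\circ W_1,$$
with $\sigma$ acting on each coordinate. The neuromanifold $\mathcal M_{\mathbf d,\sigma}$ is the image of $\varphi\colon\mathbf W\mapsto f_{\mathbf W}$.

Permuting the neurons of a hidden layer preserves $f_{\mathbf W}$. If $\zeta\neq 0$ satisfies $\sigma(\zeta t)=\zeta^r\sigma(t)$, then so does multiplying the incoming weights of a hidden neuron by $\zeta$ and its outgoing weights by $\zeta^{-r}$. We call compositions of these operations *evident symmetries*. For a non-monomial $\sigma$, the only real possibilities are $\zeta=1$ and, if $\sigma$ is even or odd, $\zeta=-1$.

### 3.3 Shallow Networks and Interpolation

Let $n,m\ge2$. For $w_1,\dots,w_m\in\mathbb C^n$ and variables $Y=(Y_1,\dots,Y_n)$, put $t_j=w_j\cdot Y$. Consider the linear map
$$J(\alpha,\ell)=\sum_{j=1}^m\alpha_j\,\sigma(t_j)+\ell_j\,\sigma'(t_j),\tag{1}$$
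where the $\alpha_j$ are scalars and the $\ell_j$ are linear forms in $Y$. Up to rescaling the $\ell_j$, this is the differential of the shallow network $\sum_jc_j\sigma(t_j)$ at a point where all $c_j\ne0$.

**Definition 2.** The pair $(n,m)$ is *$\sigma$-regular* if $J$ is injective for generic $w_1,\dots,w_m$. An architecture is *$\sigma$-regular* if $d_0,\dots,d_{L-1}\ge2$ and the pair $(\min\{d_0,\dots,d_{i-1}\},\,d_i)$ is $\sigma$-regular for $i=1,\dots,L-1$.

Let $\mathcal L_S$ be the span of the monomials $w^\nu$ in $n$ variables with $|\nu|\in S$. The coefficients of $\sigma(w\cdot Y)$ are non-zero multiples of these monomials. By transposition, $J$ is injective exactly when the elements of $\mathcal L_S$ take arbitrary values and gradients at $w_1,\dots,w_m$. Thus regularity depends only on $S$, and it is preserved when $S$ grows.

**Remark 3.1.** If $J$ is injective, the $\sigma'(t_j)$ are linearly independent. Regularity is clearly preserved when $m$ decreases. It is also preserved when $n$ increases: pad the $w_j$ with zeros, and note that the coefficient of each new variable in (1) is a combination of the $\sigma'(t_j)$.

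## 4 Results

### 4.1 Finite Identifiability of MLPs

Call $S$ *exceptional* if $S=\{0,1,2,3,4\}$, or if $S=\{2a,\,a+b,\,2b\}$ for integers $0\le a<b$. Put $\varepsilon=1$ if $S$ is exceptional and $\varepsilon=0$ otherwise. The *critical width* of $\sigma$ is
$$m(\sigma)=\min\left\{\left\lfloor\frac{N-\varepsilon}{3}\right\rfloor,\ N-r-1\right\},\qquad\text{where } N=\sum_{k\in S}(k+1).$$

**Theorem 4.1.** *Let $\sigma$ be any polynomial of degree $r\ge2$, and let $m,L\ge2$. The following are equivalent.*

1. *For every architecture of depth $L$ with $d_0\ge2$ and $2\le d_1,\dots,d_{L-1}\le m$, the generic fiber of $\varphi$ is finite, that is, $\dim\mathcal M_{\mathbf d,\sigma}=\sum_{i=1}^Ld_id_{i-1}$.*
2. $m\le m(\sigma)$.

*Proof.* We use the two results of Section 4.2. By Proposition 4.4(i), the second condition says that $(2,m)$ is $\sigma$-regular. In that case, all the architectures in question are $\sigma$-regular by Remark 3.1, and Theorem 4.3 applies. Otherwise, take $\mathbf d=(2,\dots,2,m,1)$. At generic weights, the kernel of $J$ gives a non-zero variation of the last two layers that is annihilated by $d\varphi$. ∎

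For full support, we have $N=\binom{r+2}2$ and $N-r-1\ge N/3$, and the exceptional degrees are $2$ and $4$. Solving for $r$ gives the optimal form of the theorem of Shahverdi et al.

**Corollary 4.2.** *If $\sigma$ has full support, and in particular if $\sigma$ is generic, the conditions of Theorem 4.1 hold if and only if $r\ge r(m)$, where $r(2)=3$, $r(5)=5$, and otherwise*
$$r(m)=\left\lceil\frac{\sqrt{24m+1}-3}{2}\right\rceil .$$

### 4.2 From Shallow to Deep Networks

The next result explains why depth plays no role.

**Theorem 4.3.** *For every polynomial $\sigma$ and every $\sigma$-regular architecture, the generic fiber of $\varphi$ is finite.*

The proof is in Appendix A. We choose weights for which the last hidden layer depends on only $n$ polynomials $y_1,\dots,y_n$, over which the polynomial ring of the inputs is a free module. Comparing coefficients in this module separates the last two layers from the others.

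As in the proof of Theorem 4.1, it follows for $m\ge n\ge2$ that all architectures of a given depth with $d_0\ge n$ and hidden widths in $[n,m]$ have finite generic fibers exactly when $(n,m)$ is $\sigma$-regular. To decide regularity, put
$$N_n=\sum_{k\in S}\binom{n+k-1}{k},\qquad N_n^-=N_n-\binom{n+r-1}{r}.$$

**Proposition 4.4.** *Let $n,m\ge2$.*

*(i) The pair $(2,m)$ is $\sigma$-regular if and only if $m\le m(\sigma)$.*

*(ii) If $(n,m)$ is $\sigma$-regular, then $m\le\min\{N_n/(n+1),\,N_n^-\}$. Conversely, it is $\sigma$-regular if $m\le\min\{N_n/(n+1)-n,\,N_n^-\}$.*

*(iii) For full support, $(n,m)$ is $\sigma$-regular if and only if $r\ge3$, $(n+1)m\le\binom{n+r}{r}$, and $(n,r,m)\notin\{(2,4,5),(4,3,7),(4,4,14)\}$.*

Via Section 3.3, part (iii) is the Alexander–Hirschowitz theorem. Parts (i) and (ii) are proved in Appendix B.

### 4.3 The Generic Fiber

**Theorem 4.5.** *The generic fiber of $\varphi$ is a single orbit of the evident symmetries in each of the following cases.*

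*(i) $d_L\ge2$, the polynomial $\sigma$ has at least two distinct complex roots, and $\mathbf d$ is $\sigma$-regular.*

*(ii) $d_L$ is arbitrary, $\mathbf d$ is regular for the full support of degree $r-1$, and $\sigma$ is generic among polynomials of degree $r$, or among those with $\sigma(0)=0$.*

The proof is in Appendix C. We first recover the span of the last hidden layer, then its individual neurons, and then proceed by induction.

The real version follows. If an evident symmetry relates two real weights with non-zero entries, then its factors $\zeta$ are real, as one sees layer by layer. Combining the theorem with Section 4.1 gives the following.

**Corollary 4.6.** *Let $d_0\ge2$ and $2\le d_1,\dots,d_{L-1}\le m$, and let $\sigma$ be generic of degree $r\ge r(m)+1$. Then the generic fiber consists exactly of the $d_1!\cdots d_{L-1}!$ neuron permutations. If $d_L\ge2$, then $r\ge r(m)$ suffices.*

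Over $\mathbb C$, the additional degree cannot be dropped in general. We have $r(9)=6$. For a sextic activation with full support, a linear change of the ambient space turns the architecture $(2,9,1)$ into sums of nine sixth powers of ternary linear forms. A generic such sum has exactly two decompositions (Chiantini et al., 2017, Theorem 1.1).

## 5 Conclusions, Limitations, and Future Work

The width up to which a polynomial activation guarantees finite identifiability is given by a closed formula in its support, and it does not depend on depth. Several questions remain.

**Individual architectures.** Theorem 4.1 is exact for the class of architectures of bounded width. A particular architecture may stay identifiable beyond the critical width, for instance when it has many outputs.

**A single output.** In this case we prove finiteness for every activation allowed by Theorem 4.1, but uniqueness only for generic ones.

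**Special weights.** We do not describe the non-generic fibers. We also do not treat biases or layers of width one.

# Appendix

## A Proof of Theorem 4.3

Fix a $\sigma$-regular architecture with $L\ge2$ and input variables $x$. In this appendix and in Appendix C, we put
$$m=d_{L-1},\qquad n=\min\{d_0,\dots,d_{L-2}\},\qquad R=r^{L-2},\qquad E=\mathbb C[x]_{\le R}.$$
Let $\Theta$ be the vector space of tuples $\theta=(W_1,\dots,W_{L-1})$, and let $g=(g_1,\dots,g_m)\in E^m$ be the MLP with weights $\theta$. Each output of $f_{\mathbf W}$ is $\sum_jc_j\sigma(g_j)$ for a row $c$ of $W_L$. A dot denotes the derivative along a variation of the weights.

We call $\theta$ *adapted* if the rows of $W_{L-1}$ are $w_1P,\dots,w_mP$, where $P\in\mathbb C^{n\times d_{L-2}}$, $w_j\in\mathbb C^n$, and the tuple $(W_1,\dots,W_{L-2},P,w_1,\dots,w_m)$ is very general. Let $y=(y_1,\dots,y_n)$ be the MLP with weights $(W_1,\dots,W_{L-2},P)$. Then $g_j=t_j(y)$.

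**Lemma A.1.** *Let $\theta$ be adapted, and let $I=\{\mu\in\mathbb N^{d_0}:\mu_1,\dots,\mu_n<R\}$. Every $q\in\mathbb C[x]$ has a unique expansion*
$$q=\sum_{\mu\in I}q_\mu(y)\,x^\mu,\qquad q_\mu\in\mathbb C[Y],$$
*and $|\mu|+R\deg q_\mu\le\deg q$ for all $\mu$.*

*Proof.* Fix $D$. By division with remainder, there are exactly $\dim\mathbb C[x]_{\le D}$ products $x^\mu y^\nu$ with $\mu\in I$ and $|\mu|+R|\nu|\le D$. They form a basis when a determinant, polynomial in the weights, is non-zero.

Take each of $W_1,\dots,W_{L-2},P$ to be the $n\times n$ identity padded with zeros. Then $y_k$ is a polynomial of degree $R$ in $x_k$ alone. The leading monomials $x^{\mu+R\nu}$ of the products are distinct, so the determinant is non-zero there. At very general weights it is therefore non-zero for all $D$. ∎

We call $q_\mu$ the *$\mu$-coefficient* of $q$. If $q\in E$, then $q_0$ is affine and the other coefficients are constants. If $\deg q\le2R$, then $q_\mu$ is affine for $\mu\ne0$.

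Theorem 4.3 follows from the next statement, in which we also allow $L=1$. Its second part is what lets the induction handle $\sigma(0)\neq0$.

**Proposition A.2.** *Let $\mathbf d$ be $\sigma$-regular and $\mathbf W$ generic.*

*(a) If $d_L=1$ and $\dot f=0$, then $\dot{\mathbf W}=0$.*

*(b) If $d_L\ge2$ and $\dot f$ is a constant vector, then $\dot{\mathbf W}=0$.*

We isolate the use of the induction hypothesis in a lemma. Once the proposition is proved, the lemma holds unconditionally.

**Lemma A.3.** *Assume Proposition A.2 in depth $L-1$, and let $\theta$ be adapted.*

1. *If $\tau_1,\dots,\tau_m\in E$ and $\sum_j\sigma'(g_j)\tau_j\in\mathbb C[y]$, then every $\tau_j$ lies in $\operatorname{span}(1,y)$.*
2. *If $\dot g_j\in\operatorname{span}(y)$ for some $j$, then $\dot W_1,\dots,\dot W_{L-2}$ vanish. If $\dot g_j=0$, then row $j$ of $\dot W_{L-1}$ vanishes too.*
3. *If all $\dot g_j$ lie in $\operatorname{span}(1,y)$, then they all lie in $\operatorname{span}(y)$.*

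*Proof.* For $\mu\neq0$, the $\mu$-coefficient of the sum in the first claim is $\sum_j\tau_{j,\mu}\sigma'(t_j)$, where the $\tau_{j,\mu}$ are constants. It vanishes, so all $\tau_{j,\mu}=0$ by Remark 3.1.

Since $n\ge2$, the map $(P,w_i,w_j)\mapsto(w_iP,w_jP)$ is surjective for $i\ne j$. Hence $g_j$ and $(g_i,g_j)$ are networks of depth $L-1$ with generic weights and $\sigma$-regular architectures. Moreover, by changing row $j$ of $\dot W_{L-1}$ we can subtract any element of $\operatorname{span}(y)$ from $\dot g_j$.

For the second claim, this makes $\dot g_j$ zero, and (a) applies. For the third, it makes $(\dot g_i,\dot g_j)$ constant, and (b) shows that the constants vanish. ∎

*Proof of Proposition A.2.* For $L=1$ we have $\dot f=\dot W_1x$, and both claims are clear. Let $L\ge2$. By considering pairs of outputs, we may assume $d_L=2$ in (b). Each claim asserts that a linear map is injective, so it suffices to check it for adapted $\theta$ and generic $W_L$.

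Suppose that $\dot f$ is constant. For a row $c$ of $W_L$, the corresponding entry of $\dot f$ is
$$\sum_j\dot c_j\,\sigma(g_j)+c_j\,\sigma'(g_j)\,\dot g_j .$$
By parts 1 and 3 of Lemma A.3, we have $\dot g_j=\ell_j(y)$ for linear forms $\ell_j$. The $y_k$ are algebraically independent by Lemma A.1, so $J(\dot c,(c_j\ell_j)_j)$ equals that constant entry.

If $\dot f=0$, injectivity of $J$ gives $\dot W_L=0$ and $\ell_j=0$ for all $j$. Then $\dot\theta=0$ by Lemma A.3(2). This proves (a).

For (b), it remains to exclude $\dot f=(\kappa_1,\kappa_2)\ne0$. In that case $1\in\operatorname{im}J$ for very general, hence for generic, $w_1,\dots,w_m$. So $1=J(\alpha,\lambda)$ for unique $\alpha,\lambda$, which depend rationally on the $w_j$.

We claim that no $\lambda_j$ vanishes identically. Otherwise they all do, by uniqueness and symmetry in $w_1,\dots,w_m$. Differentiating $1=\sum_k\alpha_k\sigma(t_k)$ in the first coordinate of $w_j$ then gives
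$$0=\sum_k(\partial\alpha_k)\,\sigma(t_k)+\alpha_jY_1\,\sigma'(t_j).$$
Thus $\alpha_j=0$ for every $j$, which is absurd.

Let $c^{(1)},c^{(2)}$ be the rows of $W_L$. Injectivity of $J$ gives $c_j^{(i)}\ell_j=\kappa_i\lambda_j$ for all $i,j$. Since $\lambda_j\ne0$, we get $\kappa_2c^{(1)}=\kappa_1c^{(2)}$. But a generic $2\times m$ matrix has rank $2$, a contradiction. ∎

## B Proof of Proposition 4.4

Let $V=\bigoplus_{k\in S}\mathbb C[Y]_k$, a space of dimension $N_n$ that contains the image of $J$. If $J$ is injective, then $(n+1)m\le N_n$. Moreover, the $m$ polynomials $r\sigma(t_j)-t_j\sigma'(t_j)$ are then independent and have no component of degree $r$, so $m\le N_n^-$. This is the necessary condition in (ii).

For the sufficiency statements, note that $N_n^-\ge m$ forces $|S|\ge2$. Hence, for $w\ne0$ and $t=w\cdot Y$, the space
$$U_w=\operatorname{span}\big(\sigma(t),\,Y_1\sigma'(t),\dots,Y_n\sigma'(t)\big)$$
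has dimension $n+1$.

### B.1 Two Inputs

We recall Terracini's classification.

**Theorem B.1** (Chiantini and Ciliberto, 2002, Theorem 1.3; see also Ciliberto and Russo, 2006, Example 5.14). *Let $X\subset\mathbb P^{N-1}$ be an irreducible complex surface contained in no hyperplane, and let $m\ge2$ with $3m\le N$. Suppose that the spans of $m$ general points of $X$ sweep out a variety of dimension less than $3m-1$. Then one of the following holds.*

*(A) $X$ lies in a cone over a curve, whose vertex is a linear space of dimension at most $m-2$.*

*(B) $N=3m$, and $X$ is the quadratic Veronese embedding of a surface of degree $m-1$ that spans $\mathbb P^m$.*

*Proof of Proposition 4.4(i).* Here $N_2=N$ and $N_2^-=N-r-1$. The number $N$ is divisible by $3$ for exceptional supports. So, for necessity, it remains to show that $(2,m)$ is not regular when $S$ is exceptional and $N=3m$.

In that case $S=S_0+S_0$, with $S_0=\{0,1,2\}$ or $S_0=\{a,b\}$, and $\dim\mathcal L_{S_0}=m+1$. Some non-zero $p\in\mathcal L_{S_0}$ vanishes at $w_1,\dots,w_m$. Then $p^2\in\mathcal L_S$ has zero value and gradient at these points. Since $\dim\mathcal L_S=3m$, values and gradients cannot be prescribed arbitrarily.

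Conversely, suppose that $m\le m(\sigma)$ and that $(2,m)$ is not regular. Let $X\subset\mathbb P(V)$ be the closure of the image of $w\mapsto[\sigma(w\cdot Y)]$, which is the map defined by $\mathcal L_S$. It spans $\mathbb P(V)$, and it is a surface because $\dim U_w=3$. The spans of $m$ general points of $X$ sweep out a variety of dimension $\operatorname{rank}J-1<3m-1$. So Theorem B.1 applies.

*Case (A).* Projection from the vertex is given by a subspace $\mathcal L'\subseteq\mathcal L_S$ with $\dim\mathcal L'\ge N-m+1\ge r+2$, and it maps $\mathbb C^2$ rationally to a curve. A general line in $\mathbb C^2$ dominates this curve, so an element of $\mathcal L'$ that vanishes on the line is zero. Restrictions to the line have degree at most $r$. Thus $\dim\mathcal L'\le r+1$, a contradiction.

*Case (B).* The induced rational map $\mathbb C^2\dashrightarrow\mathbb P^m$ is given by linearly independent polynomials $p_0,\dots,p_m$ without a common factor. The products $p_ip_j$ define the same map as $\mathcal L_S$, and neither system has a common factor. Hence the products span $\mathcal L_S$.

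Let $k_1<\dots<k_s$ be the degrees of the non-zero elements of $\operatorname{span}(p_0,\dots,p_m)$. Multiplying such elements, and filtering their span by degree, gives
$$k_i+k_j\in S\quad\text{for all }i,j,\qquad\qquad m+1\le\sum_i(k_i+1).$$
If $s=1$, then $r\ge2k_1\ge2m$. So $N-r-1<m$, a contradiction.

If $s\ge2$, then $S$ contains the chain $2k_1<k_1+k_2<2k_2<\dots<k_{s-1}+k_s<2k_s$. Summing $k+1$ over this chain gives
$$3m=N\ \ge\ 3\Big(\sum_i(k_i+1)-1\Big)+\sum_{1<i<s}(k_i-1)\ \ge\ 3m+\sum_{1<i<s}(k_i-1).$$
Therefore $S$ equals the chain, and $k_i=1$ whenever $1<i<s$. In particular, $s\le3$.

If $s=2$, then $S=\{2k_1,k_1+k_2,2k_2\}$. If $s=3$, then $k_1=0$ and $S=\{0,1,2,1+k_3,2k_3\}$. This set contains $k_1+k_3=k_3$, so $k_3=2$. In both cases $S$ is exceptional and $N=3m$, which contradicts $m\le m(\sigma)$. ∎

### B.2 Any Number of Inputs

*Proof of sufficiency in Proposition 4.4(ii).* For generic $w,w_1,w_2,\dots$, put $\Sigma_i=U_{w_1}+\dots+U_{w_i}$ and $\kappa_i=\dim(U_w\cap\Sigma_i)$. The sequence $\kappa_i$ is non-decreasing and bounded by $n+1$.

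Suppose that $(n,m)$ is not regular. The first index $i_0$ with $\kappa_{i_0}>0$ then satisfies $1\le i_0\le m-1$. Let $i\ge i_0$ be the first index with $\kappa_i=\kappa_{i+1}$. Then $i\le i_0+n<m+n$, so $\Sigma_i\ne V$ by the hypothesis on $N_n$.

Since $\kappa_i=\kappa_{i+1}$, adding a generic point to $w_1,\dots,w_i$ and then deleting an old one does not change $K=U_w\cap\Sigma_i$. Repeating this, we see that $K$ does not depend on the generic points $w_1,\dots,w_i$. Thus $K=U_w\cap V'$, where $V'$ is the space of vectors that lie in $\Sigma_i$ for generic $w_1,\dots,w_i$. The space $V'$ is stable under $\mathrm{GL}_n$, so it is a sum of some of the pairwise non-isomorphic irreducible summands $\mathbb C[Y]_k$.

The component of degree $k\in S$ of $\alpha\sigma(t)+\ell\sigma'(t)$ is $a_kt^{k-1}(\alpha t+k\ell)$. If $(\alpha,\ell)\ne0$, it vanishes for at most one $k$. Since $K\ne0$ and $V'\ne V$, the space $V'$ omits exactly one degree $k$. We have $k\ne0$, since otherwise $V'$ and $\sigma(t_1)$ would span $V$.

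Hence $K$ is the line spanned by $k\sigma(t)-t\sigma'(t)$. So $\kappa_i=1$, which forces $i=i_0$ and $\dim\Sigma_i=(n+1)i$.

In $V/V'$, the image of $U_w$ has dimension $n$ and meets the image of $\Sigma_i$ trivially. By symmetry in the generic points, the images of $U_{w_1},\dots,U_{w_i}$ form a direct sum. Therefore $(n+1)i=\dim V'+ni$. This gives $i_0=\dim V'\ge N_n^-\ge m$, a contradiction. ∎

## C Proof of Theorem 4.5

In case (ii), polynomials of degree at most $r-1$ interpolate values and gradients at the required generic points. Multiplying them by a linear form that vanishes at none of these points shows that $\mathbf d$ is regular for the support $\{1,\dots,r\}$, and hence for $\{0,\dots,r\}$. So in both cases $\mathbf d$ is $\sigma$-regular and $\sigma$ has two distinct roots.

Let $\mathbf W$ be generic, and let $f_{\widetilde{\mathbf W}}=f_{\mathbf W}$. By Theorem 4.3, the image of a proper closed set of weights has smaller dimension than the neuromanifold. Thus $\widetilde{\mathbf W}$ may be assumed generic as well. Likewise, $f_{\mathbf W}$ is a smooth point of $\overline{\mathcal M_{\mathbf d,\sigma}}$, and $\varphi$ is a local biholomorphism onto this variety at both weights.

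Consequently, the two differentials have the same image $T$. There is also a biholomorphism $\Psi$ from a neighborhood of $\mathbf W$ to one of $\widetilde{\mathbf W}$ with $\varphi\circ\Psi=\varphi$. We mark objects attached to $\widetilde{\mathbf W}=\Psi(\mathbf W)$ with a tilde, and put
$$H=\operatorname{span}\big(\sigma(g_1),\dots,\sigma(g_m)\big).$$
This space has dimension $m$ by Proposition A.2(a).

### C.1 Recovering the Span of the Last Hidden Layer

**Lemma C.1.** *We have $\widetilde H=H$.*

*Proof for $d_L\ge2$.* By Proposition A.2(a), a variation that fixes the second output has $\dot\theta=0$. Hence $H=\{p:(p,0,\dots,0)\in T\}$, and the same formula gives $\widetilde H$. ∎

*Proof for $d_L=1$, in case (ii).* Write $c=W_L$. Let $T^+\supseteq T$ be the image of the linear map
$$\Lambda\colon(\alpha_j,\dot\theta_j)_{j=1}^m\ \longmapsto\ \sum_j\alpha_j\,\sigma(g_j)+\sigma'(g_j)\,\partial_{\dot\theta_j}g_j .$$
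Here each $\dot\theta_j$ is a separate variation of the weights of $g_j$, namely $W_1,\dots,W_{L-2}$ and row $j$ of $W_{L-1}$. For $u,v\in\Theta$, put
$$B(u,v)=\sum_jc_j\big(\sigma''(g_j)\,\partial_ug_j\,\partial_vg_j+\sigma'(g_j)\,\partial_u\partial_vg_j\big).$$
Consider the following condition on $(\sigma,\mathbf W)$:

$(*)$ There are a subspace $U\subseteq\Theta$ of dimension $md_{L-2}$ and a non-zero $v\in U$ with $B(U,v)\subseteq T^+$.

We show that $\widetilde H\ne H$ implies $(*)$, and that $(*)$ fails generically.

*Step 1: $\widetilde H\ne H$ implies $(*)$.* At $\widetilde{\mathbf W}$, let $\widetilde U$ be the space of variations of the last two layers. It has dimension $md_{L-2}+m$. Choose a variation $\tilde v$ of the last layer alone with $d\varphi(\tilde v)\in\widetilde H\setminus H$. For $\tilde u\in\widetilde U$,
$$d^2\varphi(\tilde u,\tilde v)=\sum_j\tilde v_j\,\sigma'(\tilde g_j)\,\partial_{\tilde u}\tilde g_j .$$
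Since all $\tilde c_j\ne0$, this is the first derivative of $\varphi$ along a variation of $\widetilde W_{L-1}$. So it lies in $T$.

Differentiating $\varphi=\varphi\circ\Psi$ twice shows that, at $\mathbf W$, we also have $d^2\varphi(d\Psi^{-1}\tilde u,\,d\Psi^{-1}\tilde v)\in T$. Modulo $T^+$, this second derivative equals $B$ evaluated on the $\Theta$-components of its arguments. The projection of $d\Psi^{-1}\widetilde U$ to $\Theta$ has dimension at least $md_{L-2}$. It contains the projection of $d\Psi^{-1}\tilde v$, which is non-zero because $d\varphi(\tilde v)\notin H$. This gives $(*)$.

*Step 2: reduction to one point.* On the open set of pairs $(\sigma,\mathbf W)$ where $\Lambda$ is injective, condition $(*)$ is closed, because the flags $\mathbb Cv\subseteq U$ form a projective variety. For both families of activations in (ii), it thus suffices to find one pair with $\sigma(0)=0$ at which $\Lambda$ is injective and $(*)$ fails.

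Take $\sigma(t)=(1+t)^r-1$, an adapted $\theta$, and all $c_j=1$. Put $p_j=1+t_j$. Regularity in degree $r-1$, applied to $(1+t)^{r-1}$, says that
$$\text{the sum of the spaces }\ p_j^{\,r-2}\,\mathbb C[Y]_{\le1}\ \text{ is direct.}\tag{2}$$
All networks with this activation vanish at $x=0$. Together with Lemma A.3(2), this gives, for each single $j$,
$$\dot g_j\in\operatorname{span}(1,y)\ \Longrightarrow\ \dot g_j\in\operatorname{span}(y)\ \text{ and }\ \dot W_1=\dots=\dot W_{L-2}=0.\tag{3}$$
For an element of $\ker\Lambda$, Lemma A.3(1) and (3) put every $\partial_{\dot\theta_j}g_j$ in $\operatorname{span}(y)$. Injectivity of $J$ and Lemma A.3(2) then show that the element is zero. So $\Lambda$ is injective.

*Step 3: if $(*)$ holds at this point, then $U$ is the space of variations of $W_{L-1}$.* For $u\in U$, the relation $B(u,v)\in T^+$ takes the form
$$\sum_kp_k(y)^{r-2}\,Q_k\in\mathbb C,\qquad Q_k=\partial_ug_k\,\partial_vg_k+p_k(y)\,e_k,\qquad e_k\in E.\tag{4}$$
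Since $\deg Q_k\le2R$, its $\mu$-coefficients with $\mu\neq0$ are affine. By (2) they vanish. Hence $Q_k\in\mathbb C[y]$ for every $k$.

By Lemma A.3(2), there is a $j$ with $z=\partial_vg_j\ne0$. Put $Z=\{\partial_ug_j:u\in U\}$. By the same lemma, the kernel of $U\to Z$ consists of variations of the other $m-1$ rows of $W_{L-1}$. So $\dim Z\ge d_{L-2}\ge2$.

Consider the ring $\mathcal R=\mathbb C[x]/(1+g_j)$. It has three properties.

- By Lemma A.1, it is a free module with basis $(x^\mu)_{\mu\in I}$ over the domain $A=\mathbb C[Y]/(p_j)$.
- It is reduced. Indeed, $g_j$ has finitely many critical values and the scale of $w_j$ is generic, so $-1$ is not among them.
- The space $Z$ injects into it. Indeed, a multiple of $1+g_j$ in $E$ is a scalar multiple, and (3) excludes the non-zero ones.

Let $\hat z\in Z$. Since $Q_j\in\mathbb C[y]$ for every $u\in U$, the classes $s=z^2$ and $\hat s=z\hat z$ in $\mathcal R$ belong to $A$. We have $s\ne0$ because $\mathcal R$ is reduced. From $s\hat z=\hat sz$ we obtain
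$$s\,\hat z_\mu=\hat s\,z_\mu\qquad\text{for all }\mu\ne0,$$
where $z_\mu$ and $\hat z_\mu$ are constants. If one of these $z_\mu$ were non-zero, then $\hat s$ would be a scalar multiple of $s$, and $\hat z$ the same multiple of $z$. This would hold for all $\hat z$, contradicting $\dim Z\ge2$.

So $z_\mu=0$, and hence $\hat z_\mu=0$, for all $\mu\ne0$. That is, $Z\subseteq\operatorname{span}(1,y)$. By (3), every $u\in U$ varies only $W_{L-1}$. By dimension, $U$ contains all such variations. Moreover, $z=\ell(y)$ for a non-zero linear form $\ell$.

*Step 4: a contradiction.* Since $n\ge2$, we can choose $\xi\in\mathbb C^n$ and a linear form $\lambda$ with $t_j(\xi)=0$ and $\lambda(\xi)=1$. Take $u\in U$ with $\partial_ug_j=\lambda(y)$ and $\partial_ug_k=0$ for $k\ne j$. The $0$-coefficient of (4) gives
$$p_j^{\,r-2}\,\ell\lambda+\sum_kp_k^{\,r-1}e_{k,0}\in\mathbb C,$$
where the $e_{k,0}$ are affine. Differentiate along $\xi$ and apply (2). The $j$-th summand yields
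$$\ell+\ell(\xi)\lambda+(\partial_\xi e_{j,0})\,p_j=0 .$$
The constant term shows that $\partial_\xi e_{j,0}=0$. Evaluating at $\xi$ then gives $\ell(\xi)=0$, so $\ell=0$. This contradiction shows that $(*)$ fails. ∎

### C.2 Recovering the Neurons

We need a bound that holds for all output weights with non-zero entries, and not only for generic ones.

**Lemma C.2.** *For generic $\theta$ and every $c\in(\mathbb C\setminus\{0\})^m$, the variations $\dot\theta$ with $\sum_jc_j\sigma'(g_j)\dot g_j\in H$ form a space of dimension at most one.*

*Proof.* Write $\dot g_j=\delta_j+\eta_j$, where $\delta_j$ is due to $\dot W_1,\dots,\dot W_{L-2}$ and $\eta_j$ is due to $\dot W_{L-1}$. For any $c\ne0$, define
$$\Phi_{\theta,c}(\dot\theta,\alpha)=\sum_j\alpha_j\,\sigma(g_j)+\sigma'(g_j)\,\tau_j,\qquad\tau_j=c_j\delta_j+\eta_j .$$
After rescaling the rows of $\dot W_{L-1}$, it suffices to show that $\dim\ker\Phi_{\theta,c}\le1$. The pairs $(\theta,[c])\in\Theta\times\mathbb P^{m-1}$ where this fails form a closed set, whose projection to $\Theta$ is closed. So it suffices to prove the bound for one adapted $\theta$ and all $c\ne0$.

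On the kernel, all $\tau_j$ lie in $\operatorname{span}(1,y)$ by Lemma A.3(1). Choose $i$ with $c_i\ne0$, and impose the single linear condition $\tau_i\in\operatorname{span}(y)$. Now $\tau_i$ is the variation of $g_i$ along $(c_i\dot W_1,\dots,c_i\dot W_{L-2},\dot W_{L-1})$. By Lemma A.3(2), the matrices $\dot W_1,\dots,\dot W_{L-2}$ vanish.

Hence $\tau_j=\dot g_j$ for all $j$, and these lie in $\operatorname{span}(y)$ by Lemma A.3(3). Injectivity of $J$ gives $\alpha=0$ and $\dot g=0$, so $\dot\theta=0$. ∎

**Lemma C.3.** *After a permutation of the last hidden layer, $\sigma(\tilde g_j)$ is a non-zero scalar multiple of $\sigma(g_j)$ for every $j$.*

*Proof.* Lemma C.1 applies to all weights near $\mathbf W$ and their images under $\Psi$. So $\sigma(\tilde g_i)=\sum_jM_{ij}\sigma(g_j)$, for an invertible matrix $M$ that depends holomorphically on the weights.

Fix $j$, vary only row $j$ of $W_{L-1}$, and let $\dot{\tilde\theta}$ be the variation of $\tilde\theta$ induced by $\Psi$. Then, for every $i$,
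$$\sigma'(\tilde g_i)\,\dot{\tilde g}_i\equiv M_{ij}\,\sigma'(g_j)\,\dot g_j\pmod H.\tag{5}$$
By Proposition A.2(a), we have $\sigma'(g_j)\dot g_j\notin H$ unless the variation is zero. Column $j$ of $M$ is non-zero, so the induced variations $\dot{\tilde\theta}$ form a space of dimension $d_{L-2}\ge2$.

If that column had two non-zero entries, there would be a vector $c$ without zero entries such that $\sum_ic_iM_{ij}=0$. Then (5) would contradict Lemma C.2 at the generic point $\tilde\theta$. So each column of the invertible matrix $M$ has exactly one non-zero entry. ∎

### C.3 Recovering the Weights

We first compare degrees, as in Kohn et al. (2026, Proposition 2.1). Both $g_j$ and $\tilde g_j$ have degree $R$. By Lemma C.3, the leading form of $\tilde g_j$ is $\zeta_j$ times that of $g_j$ for some $\zeta_j\ne0$, and $\sigma(\tilde g_j)=\zeta_j^r\sigma(g_j)$. Choose $b_j$ so that
$$\rho(t)=\sigma(\zeta_jt+b_j)-\zeta_j^r\sigma(t)$$
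has degree at most $r-2$. Then
$$\sigma(\tilde g_j)-\sigma(\zeta_jg_j+b_j)=-\rho(g_j).$$
The right side has degree at most $(r-2)R$. The left side is $\tilde g_j-\zeta_jg_j-b_j$ times a polynomial of degree exactly $(r-1)R$. Hence $\tilde g_j=\zeta_jg_j+b_j$ and $\rho=0$.

Next we show that $b_j=0$. The map $t\mapsto\zeta_jt+b_j$ permutes the roots of $\sigma$. There are at least two distinct roots, so only finitely many such maps exist. Thus $\beta=(b_j/\zeta_j)_j$ belongs to a finite set that does not depend on the weights. The map $g+\beta=(\tilde g_j/\zeta_j)_j$ lies in the closure $\mathcal N$ of the neuromanifold of $(d_0,\dots,d_{L-1})$.

For a fixed $\beta\ne0$, the closed condition $g+\beta\in\mathcal N$ cannot hold for all $\theta$. Otherwise $\mathcal N$ would be stable under translation by all positive integer multiples of $\beta$, and hence by all complex multiples. The constant vector $\beta$ would then be tangent to $\mathcal N$ at a generic point, contrary to Proposition A.2(b). Since $\theta$ is generic, we conclude that $\beta=0$.

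Thus $\sigma(\zeta_jt)=\zeta_j^r\sigma(t)$, and after an evident symmetry we have $\tilde g=g$. The network $g$ has depth $L-1$, generic weights, and $m\ge2$ outputs. We apply case (i) to it by induction on the depth, the case of depth one being trivial. After further evident symmetries, $\tilde\theta=\theta$. Finally, the $\sigma(g_j)$ are linearly independent, so $\widetilde W_L=W_L$. ∎

## D Explicit Examples

| Activation | Critical width $m(\sigma)$ |
|---|---|
| $t^r+t$, with $r\ge3$ | $2$ |
| $t^r+t^{r-1}$ | $\lfloor(2r+1)/3\rfloor$ |
| Taylor polynomial of Tanh of degree $2s-1\ge3$ | $\lfloor s(s+1)/3\rfloor$ |
| Full support, with $r\ne2,4$ | $\lfloor(r+1)(r+2)/6\rfloor$ |

The first row shows that large degree alone does not give identifiability, even for non-monomial activations. In the opposite direction, wide layers make low degrees sufficient. By Theorem 4.3 and Proposition 4.4(iii), any cubic with full support gives finite generic fibers at every depth when $d_0\ge100$ and the hidden widths lie between $100$ and $1751$. This fails if $1751$ is replaced by $1752$.
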